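\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hphi}{\widehat{\phi}}

\title{\bf A Short Proof of Bayes Optimality for Federated Learning
with Heterogeneous Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL) with heterogeneous differential privacy (DP),
clients perturb their updates by different amounts. Aldaghri, Mahdavifar,
and Beirami proposed \textsc{FedHDP} for this setup and gave hyperparameters
that make it Bayes optimal in federated linear regression, at the server
and at every client. We prove their theorem without first deriving the
Bayes estimates. It suffices to check that the error of each output has the
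same covariance with the noise in every observation. This takes one line
for the server and a $2\times2$ table for a client. The check is the same
for any number of privacy levels, and gives the regularization parameter in
the closed form $\lambda_j^*=\alpha^2/(\tau^2+w_js_j)$. We also make
explicit a convention used in the original calculation, that a client's own
privacy noise is left out of its copy of the global model, and show that
the theorem requires it.
\end{abstract}

\section{Introduction}
Clients in an FL system differ in their data and may also differ in how much
privacy they want. The \textsc{FedHDP} algorithm of \cite{amb} responds to
both differences. The server gives less weight to noisier updates, and each
client regularizes a personal model towards the resulting average, as in
\textsc{Ditto} \cite{ditto}. The main theoretical result
\cite[Theorem~5]{amb} is that, in a Gaussian linear model with two privacy
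levels, these two operations attain the Bayes estimates.

The proof in \cite{amb}, the only one we know of, follows the method of
\cite{ditto}. A lemma on combining Gaussian observations is applied three
times: at the server, to all clients but one, and to merge the latter
estimate with the remaining client's data. The Bayes estimate and the
algorithm's output are then expanded in the individual updates. Comparing
coefficients gives three rational expressions for the regularization
parameter, to be simplified for each class of clients. For more than two
privacy levels the client-side calculation is sketched and no closed form
is given.

Several other works study personalization in Gaussian hierarchical models.
Silo-specific regularization parameters are derived in
\cite[Theorem~E.5]{liu} for a different privacy model, in which the
personalized models must themselves be private. Without privacy noise,
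\cite{lyu} shows that a regularized objective recovers best linear unbiased
estimates, and \cite{chen} uses inverse-variance weights and lets each
client remove its own contribution from the global model.

The tool we use is classical. Equality of the covariances between a
prediction error and the observations is the system of ordinary kriging
equations \cite{cressie}, a case of best linear unbiased prediction, whose
link to flat priors is well known \cite{robinson}. The translation argument
by which we prove it goes back to Pitman \cite{pitman}. Our contribution is
to observe that the server's weights already satisfy all but one of a
client's equations, and that the remaining equation is linear in the
regularization parameter.

\subsection*{Organization \& Our Contributions}
\begin{itemize}
\itemsep0em
\item In Section~\ref{sec:setup}, we recall the model and the algorithm,
allowing each client its own privacy level.
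\item In Section~\ref{sec:proof}, we prove the theorem. No leave-one-out
posterior, comparison of coefficients, or separate treatment of the privacy
classes is needed. The only fact about Gaussians that we use, besides closure
under linear maps, is that uncorrelated jointly Gaussian vectors are
independent.
\item In Section~\ref{sec:raw}, which the proof does not depend on, we
determine what happens if a client leaves its own noise in the global model.
\end{itemize}

\section{Federated Linear Regression with Heterogeneous Privacy}
\label{sec:setup}

\textbf{Model:} The global parameter $\phi$ has the uniform prior on
$\mathbb{R}^d$. Client $c_j$, $j\in[N]$, has a parameter $\phi_j$ and
observes $F_j\phi_j$ in $\mathcal{N}(0,\beta^2I)$ noise, where
$F_j^TF_j=n_sI_d$. It computes the least squares estimate $\hphi_j$ and
sends a noisy version $\psi_j$ to the server. Thus
\[
\phi_j=\phi+p_j,\qquad \hphi_j=\phi_j+e_j,\qquad \psi_j=\hphi_j+l_j,
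\]
where the noises $p_j,e_j,l_j$ are centered Gaussian vectors, independent of
each other and of $\phi$, with covariances $\tau^2I_d$, $\alpha^2I_d$,
$s_jI_d$. Here $\alpha^2=\beta^2/n_s>0$ and $\tau^2,s_j\ge0$. The two-level
setup of \cite{amb} has classes $\mathcal{C}_1,\mathcal{C}_2$ of sizes
$N_1,N_2$, and $s_j=N_k\gamma_k^2$ for $c_j\in\mathcal{C}_k$.

\medskip\noindent
\textbf{Objectives:} The Bayes estimates of the server and of client $c_j$
are
\begin{align*}
\theta^*&=\arg\min_a\ \E\big[\tfrac12\|a-\phi\|^2\,\big|\,
\psi_1,\dots,\psi_N\big],\\
\theta_j^*&=\arg\min_a\ \E\big[\tfrac12\|a-\phi_j\|^2\,\big|\,
\hphi_j,\ \{\psi_i:i\ne j\}\big].
\end{align*}
As usual for a uniform prior, conditioning refers to the product of Lebesgue
measure $d\phi$ and the law of the noises, and estimates that agree almost
everywhere are identified. Unconditional expectations and covariances are
over the noises alone.

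\medskip\noindent
\textbf{Algorithm:} Each client takes a gradient step of size $\eta=1$ on
$\frac12\|\cdot-\hphi_j\|^2$, which lands on $\hphi_j$ from any starting
point, and sends $\psi_j$. The server returns
\[
\theta=\sum_i w_i\psi_i,\qquad\text{where }\sum_iw_i=1 .
\]
With two levels, the weights are constant on each class, and $r$ is the
weight on $\mathcal{C}_2$ divided by the weight on $\mathcal{C}_1$. Client
$c_j$ forms its copy of the global model,
\begin{equation}\label{eq:copy}
g_j=\theta-w_jl_j=w_j\hphi_j+\sum_{i\ne j}w_i\psi_i,
\end{equation}
and takes a gradient step of size $\eta_p=1/(1+\lambda_j)$ on
$\frac12\|\cdot-\hphi_j\|^2+\frac{\lambda_j}2\|\cdot-g_j\|^2$. From any
starting point this lands on
\begin{equation}\label{eq:output}
\theta_j=\frac{\hphi_j+\lambda_jg_j}{1+\lambda_j}.
\end{equation}
The value $\lambda_j=\infty$ stands for $\theta_j=g_j$. As in \cite{amb},
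later rounds repeat the same $\psi_j$. The iterates therefore converge to
$\theta$ and $\theta_j$ after one step each, and it remains to identify
these limits.

\medskip\noindent
\textbf{Remark:} In \cite{amb}, $\theta$ and $g_j$ share one symbol. The
algorithm is written with the global model, but the estimate whose
optimality is proved is the expansion in \cite[Appendix~A.3]{amb}, in which
the client's own summand is $\hphi_j$ rather than $\psi_j$. That estimate is
exactly \eqref{eq:copy}--\eqref{eq:output}. The client can compute it, since
it drew $l_j$, and doing so changes no message. For a non-private client
$g_j=\theta$. For a private client the theorem would be false with $\theta$
in place of $g_j$; see Lemma~\ref{lem:raw}.

\section{Analyzing \textsc{FedHDP} through Covariances}\label{sec:proof}
The prior and the noise distributions factor over the $d$ coordinates, and
the loss is a sum over them. We therefore take $d=1$ in the proofs.

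\begin{lemma}[Equal covariance criterion]\label{lem:test}
Let $T$ be an estimate of a scalar $u$, computed from observations
$y_i=\phi+z_i$, $i\in[m]$. Suppose that the $z_i$ and the error
$\varepsilon=T-u$ are linear combinations of the noises. If
$\Cov(\varepsilon,z_i)$ is the same for all $i$, then $T$ is the unique
Bayes estimate of $u$ given $y=(y_1,\dots,y_m)$.
\end{lemma}
\begin{proof}
The error is uncorrelated with the differences $z_i-z_1$, so it is
independent of the vector they form. For measurable $f\ge0$, the integral
$\int f(\phi+z_1,\dots,\phi+z_m)\,d\phi$ depends only on these differences,
as we see by shifting $\phi$ by $z_1$. Hence, for measurable $h\ge0$,
\[
\E\int f(y)\,h(\varepsilon)\,d\phi
=\E[h(\varepsilon)]\cdot\E\int f(y)\,d\phi .
\]
This says that conditioning on $y$ does not change the law of $\varepsilon$.
So $\E[(a-u)^2\mid y]=(a-T)^2+\Var\varepsilon$, which is minimized only at
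$a=T$.
\end{proof}

\subsection{The Server's Global Estimate}
From now on, write $\psi_i=\phi+z_i$. The $z_i=p_i+e_i+l_i$ are independent,
with variances $\sigma_i^2=\tau^2+\alpha^2+s_i$. We use the weights
\begin{equation}\label{eq:weights}
w_i=\frac{V}{\sigma_i^2},\qquad V=\Big(\sum_i\sigma_i^{-2}\Big)^{-1}.
\end{equation}

\begin{lemma}[Optimality at the server]\label{lem:server}
With the weights \eqref{eq:weights}, $\theta=\theta^*$, and its error has
covariance $VI_d$.
\end{lemma}
\begin{proof}
The error $\theta-\phi=\sum_iw_iz_i$ has covariance $w_i\sigma_i^2=V$ with
every $z_i$, so Lemma~\ref{lem:test} applies. Its variance is
$\sum_iw_iV=V$.
\end{proof}

\subsection{The Clients' Personalized Estimates}

\begin{lemma}[Optimality at the clients]\label{lem:client}
With the weights \eqref{eq:weights}, $\theta_j=\theta_j^*$ when $\lambda_j$
equals
\begin{equation}\label{eq:lambda}
\lambda_j^*=\frac{\alpha^2}{b_j},\qquad b_j=\tau^2+w_js_j .
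\end{equation}
\end{lemma}
\begin{proof}
The observations are $\psi_i=\phi+z_i$ for $i\ne j$, and
$\hphi_j=\phi+(p_j+e_j)$. As estimates of $\phi_j$, the two ingredients of
\eqref{eq:output} have errors
\[
\hphi_j-\phi_j=e_j,\qquad
g_j-\phi_j=\sum_{i\ne j}w_iz_i+w_j(p_j+e_j)-p_j .
\]
Since $w_j(\tau^2+\alpha^2)-\tau^2=V-w_js_j-\tau^2=V-b_j$, their covariances
with the observation noises are
\[
\begin{array}{c|cc}
 & z_i\ \ (i\ne j) & p_j+e_j\\ \hline
\rule{0pt}{2.8ex}\hphi_j-\phi_j & 0 & \alpha^2\\
g_j-\phi_j & V & V-b_j
\end{array}
\]
Adding $b_j$ times the first row to $\alpha^2$ times the second gives
$\alpha^2V$ in both columns. So Lemma~\ref{lem:test} applies to
$(b_j\hphi_j+\alpha^2g_j)/(b_j+\alpha^2)$, which is \eqref{eq:output} with
$\lambda_j=\lambda_j^*$. This includes the case $b_j=0$,
$\lambda_j^*=\infty$.
\end{proof}

\subsection{The Optimality Theorem}

\begin{theorem}[\textsc{FedHDP} optimality]\label{thm:main}
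For any privacy variances $s_1,\dots,s_N$, \textsc{FedHDP} with the
parameters \eqref{eq:weights} and \eqref{eq:lambda} converges to $\theta^*$
at the server and to $\theta_j^*$ at every client $c_j$. For two privacy
levels these are the parameters of \cite[Theorem~5]{amb}, namely
\[
r^*=\frac{\sigma_c^2+N_1\gamma_1^2}{\sigma_c^2+N_2\gamma_2^2}
\]
and
\[
\lambda_j^*=
\begin{cases}
\dfrac{N(1+\Upsilon^2)+N_1\Gamma_2^2+N_2\Gamma_1^2}
{N\Upsilon^2(1+\Upsilon^2)+\Upsilon^2((N_2+1)\Gamma_1^2+N_1\Gamma_2^2)
+\Gamma_1^2(1+\Gamma_2^2)}, & c_j\in\mathcal{C}_1,\\[3ex]
\dfrac{N(1+\Upsilon^2)+N_1\Gamma_2^2+N_2\Gamma_1^2}
{N\Upsilon^2(1+\Upsilon^2)+\Upsilon^2(N_2\Gamma_1^2+(N_1+1)\Gamma_2^2)
+\Gamma_2^2(1+\Gamma_1^2)}, & c_j\in\mathcal{C}_2,
\end{cases}
\]
where $\sigma_c^2=\alpha^2+\tau^2$, $\Upsilon^2=\tau^2/\alpha^2$, and
$\Gamma_k^2=N_k\gamma_k^2/\alpha^2$.
\end{theorem}
\begin{proof}
The first claim is Lemmas~\ref{lem:server} and~\ref{lem:client}. The rest is
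a change of notation. On $\mathcal{C}_k$ we have
$\sigma_j^2=\sigma_c^2+N_k\gamma_k^2=\alpha^2a_k$ with
$a_k=1+\Upsilon^2+\Gamma_k^2$, which gives $r^*$. Put $D=N_1a_2+N_2a_1$, the
numerator of both displayed fractions for $\lambda_j^*$. For
$c_j\in\mathcal{C}_1$ we have $w_j=a_2/D$, so
\[
\lambda_j^*=\frac1{\Upsilon^2+w_j\Gamma_1^2}
=\frac{D}{\Upsilon^2D+\Gamma_1^2a_2},
\]
which is the first fraction. Exchanging the two classes gives the second.
\end{proof}

\noindent\textbf{Remark:} The other clients enter the table only through
$w_i\sigma_i^2=V$. Lemmas~\ref{lem:server} and~\ref{lem:client} therefore
hold, with the same proofs, for client-specific variances $\alpha_j^2$ and
$\tau_j^2$, and in particular for unequal sample sizes. One takes
$\sigma_j^2=\tau_j^2+\alpha_j^2+s_j$ and
$\lambda_j^*=\alpha_j^2/(\tau_j^2+w_js_j)$.

\section{Personalization without Removing the Client's Noise}\label{sec:raw}
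We now justify the remark in Section~\ref{sec:setup}. The result also covers
a client that cannot form $g_j$ because the privacy noise is added by the
server.

\begin{lemma}[Using $\theta$ in place of $g_j$]\label{lem:raw}
Let $N\ge2$ and $s_j>0$, and use the weights \eqref{eq:weights}. Then no
function of $(\hphi_j,\theta)$ equals $\theta_j^*$. The Bayes estimate of
$\phi_j$ given only $(\hphi_j,\theta)$ is
\[
\frac{\hphi_j+\widetilde\lambda_j\theta}{1+\widetilde\lambda_j},\qquad
\widetilde\lambda_j=\frac{\alpha^2}{\tau^2+w_js_j/(1-w_j)} .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:client},
$(1+\lambda_j^*)\theta_j^*=\hphi_j+\lambda_j^*\theta-\lambda_j^*w_jl_j$ with
$0<\lambda_j^*<\infty$. If $\theta_j^*$ were a function of
$(\hphi_j,\theta)$, then $l_j$ would be one too. But for each $\phi$ the
Gaussian vector $(l_j,\hphi_j,\theta)$ is nondegenerate, because each entry
involves a noise absent from the earlier ones: $l_j$, then $e_j$, then $e_i$
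for some $i\ne j$. This proves the first claim.

For the second, write $\theta=\phi+\bar z$ with $\bar z=\sum_iw_iz_i$. The
covariances are now
\[
\begin{array}{c|cc}
 & \bar z & p_j+e_j\\ \hline
\rule{0pt}{2.8ex}\hphi_j-\phi_j=e_j & w_j\alpha^2 & \alpha^2\\
\theta-\phi_j=\bar z-p_j & V-w_j\tau^2 & V-b_j
\end{array}
\]
The first row plus $\lambda$ times the second has equal entries when
$\lambda(b_j-w_j\tau^2)=(1-w_j)\alpha^2$, that is, when
$\lambda=\widetilde\lambda_j$. Apply Lemma~\ref{lem:test}.
\end{proof}

For example, take $N=2$, $\alpha^2=1$, $\tau^2=0$, and $(s_1,s_2)=(0,1)$.
Then $(w_1,w_2)=(\frac23,\frac13)$ and $\lambda_2^*=3$. Using $g_2$, the
private client obtains the Bayes estimate $\frac12(\hphi_1+\hphi_2)$. Using
$\theta$, it obtains $\frac12(\hphi_1+\hphi_2)+\frac14l_2$.

\section{Conclusion}
Both halves of the \textsc{FedHDP} optimality theorem come from the identity
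$w_i\sigma_i^2=V$. It gives the server's error the same covariance with the
noise in every update. For a client, this equality fails only at its own
observation, by the amount $\tau^2+w_js_j$, and mixing in the local estimate
restores it. Like the original theorem, the result assumes known variances
and orthogonal designs and neglects clipping.

\begin{thebibliography}{9}
\bibitem{amb} N. Aldaghri, H. Mahdavifar, and A. Beirami, ``Federated
learning with heterogeneous differential privacy,'' arXiv:2110.15252.

\bibitem{ditto} T. Li, S. Hu, A. Beirami, and V. Smith, ``Ditto: Fair and
robust federated learning through personalization,'' in \emph{International
Conference on Machine Learning}, 2021. arXiv:2012.04221.

\bibitem{liu} Z. Liu, S. Hu, Z. S. Wu, and V. Smith, ``On privacy and
personalization in cross-silo federated learning,'' in \emph{Advances in
Neural Information Processing Systems}, vol.~35, 2022. arXiv:2206.07902.

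\bibitem{lyu} B. Lyu, F. Hanzely, and M. Kolar, ``Personalized federated
learning with multiple known clusters,'' arXiv:2204.13619, 2022.

\bibitem{chen} H. Chen, J. Ding, E. Tramel, S. Wu, A. K. Sahu,
S. Avestimehr, and T. Zhang, ``Self-aware personalized federated learning,''
arXiv:2204.08069, 2022.

\bibitem{cressie} N. Cressie, \emph{Statistics for Spatial Data}, revised
ed. Wiley, 1993.

\bibitem{robinson} G. K. Robinson, ``That BLUP is a good thing: The
estimation of random effects,'' \emph{Statistical Science}, vol.~6, no.~1,
pp.~15--32, 1991.

\bibitem{pitman} E. J. G. Pitman, ``The estimation of the location and scale
parameters of a continuous population of any given form,''
\emph{Biometrika}, vol.~30, pp.~391--421, 1939.
\end{thebibliography}
\end{document}
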